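# The range condition for $C_n$-$\eta$-monotone mappings: a Hartogs-type theorem and a nonmaximal sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $C_n$-$\eta$-monotone mapping satisfies a monotonicity condition in each of its $n$ variables and a range condition on the diagonal. We ask whether the range condition can also be checked one variable at a time. Mappings are assumed to have nonempty values, and kernels $\eta$ to be continuous with $\|\eta(x,y)\|\le\kappa\|x-y\|$. The one-variable range conditions refer to a continuous strongly $\eta$-monotone mapping $H$. The answer is yes for every such kernel in finite dimension, for $\eta(x,y)=x-y$ in reflexive spaces, and for nondegenerate $C^{1,1}$ kernels in Hilbert spaces. For a suitable continuous kernel it is no in every infinite-dimensional Hilbert space. There we construct two continuous, everywhere defined, maximal $\eta$-monotone mappings whose sum $T$ is not maximal $\eta$-monotone. In fact, the range of $I+\lambda T$ is nowhere dense for every $\lambda>0$.

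*2020 Mathematics Subject Classification.* 47H05; 47H04; 47J22.

*Keywords.* $C_n$-$\eta$-monotone mapping, general $(H,\eta)$-monotone operator, proximal mapping, separate monotonicity, sum theorem.

## 1. Introduction

The proximal method for a variational inclusion governed by an operator $M$ requires $H+\lambda M$ to be surjective. For monotone operators this range condition is supplied by the theorems of Minty [17] and Browder [5], and in reflexive spaces it passes to sums by the theorem of Rockafellar [21]. When $x-y$ is replaced by a kernel $\eta(x,y)$, the range condition is usually made part of the definition. This was done by Huang and Fang [12] for maximal $\eta$-monotone operators, and by Lou et al. [15] and Alimohammady and Roohi [1] for general $(H,\eta)$-monotone operators. For $\eta$-subdifferentials it was proved by Ding and Luo [8] under an additional quasi-concavity hypothesis on the kernel.

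Mappings of several variables entered this theory through the $B$-monotone operators of Luo and Huang [16], the $C_n$-monotone mappings of Nazemi [19] and the $C_n$-$\eta$-monotone mappings of Guan and Hu [10]. These definitions impose monotonicity on each variable separately, but impose the range condition on the diagonal $x\mapsto M(f_1(x),\dots,f_n(x))$. Balooee, Postolache and Yao [3, Section 4] showed that the separate monotonicity passes to the diagonal, which is therefore a general $(H,\eta)$-strongly monotone operator. Their reduction suggests the same question for the other half of the definition:

*If the range condition holds in each variable separately, does it hold on the diagonal?*

We have not found this question in the literature. A positive answer is an analogue of Hartogs' theorem on separate holomorphy. Its closest precedent is the joint continuity of separately continuous real functions of two variables that are monotone in one of them [14]. For $M(x,y)=A(x)+B(y)$, the question is the sum problem for everywhere defined maximal $\eta$-monotone mappings.

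We show that in Hilbert spaces the answer is positive for all continuous kernels exactly when the dimension is finite. It is positive in every dimension for nondegenerate $C^{1,1}$ kernels. The standing assumptions are those listed in the abstract.

The main work is the counterexample. For $\eta(x,y)=x-y$, Yang [24] and Boţ [4] recently found nonmaximal sums under Rockafellar's constraint qualification, necessarily in nonreflexive spaces. For that kernel, however, a sum of two continuous everywhere defined monotone mappings is maximal monotone in every Banach space. Our example consists of two continuous everywhere defined mappings of a Hilbert space, one of which is monotone in the usual sense. Related nonsurjective expanding maps were constructed for Nirenberg's problem by Morel and Steinlein [18] and by Ives and Preiss [13]. Here we need a whole triangle of uniformly expanding maps, with two sides consisting of homeomorphisms and with nonsurjective maps inside.

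Section 2 contains the definitions and the one-variable tools. Section 3 proves the positive answer, and Section 4 constructs the nonmaximal sum. Section 5 derives the negative answer for $C_n$-$\eta$-monotone mappings and the characterization of finite dimension.

## 2. Preliminaries and Basic Results

Throughout, $E$ is a real reflexive Banach space, $J$ is its normalized duality mapping, and $\mathbb B(x,r)$ is a closed ball.

**Definition 2.1.** A *kernel* is a continuous mapping $\eta:E\times E\to E$ such that $\|\eta(x,y)\|\le\kappa\|x-y\|$ for some $\kappa>0$. It is *smooth* if it has a locally Lipschitz Fréchet derivative on a neighbourhood of the diagonal and $\Theta(x):=\partial_1\eta(x,x)$ is invertible for every $x$.

The inequality is the $\kappa$-Lipschitz continuity of [3, Definition 2.14]. Since $\eta(x,x)=0$, a smooth kernel satisfies $\partial_2\eta(x,x)=-\Theta(x)$.

**Definition 2.2.** Let $c\in\mathbb R$. An operator $S:E\rightrightarrows E^*$ is *$c$-$\eta$-monotone* if
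$$\langle u-v,\eta(x,y)\rangle\ge c\|x-y\|^2,\qquad \forall x,y\in E,\ u\in S(x),\ v\in S(y).$$
For $c>0$, $c=0$ and $c<0$ this is strong, ordinary and relaxed $\eta$-monotonicity. Such an $S$ is *inextensible* if no $c$-$\eta$-monotone operator has a strictly larger graph.

In Sections 2 and 3 we fix a continuous $\gamma$-$\eta$-monotone mapping $H:E\to E^*$ with $\gamma>0$. A $c$-$\eta$-monotone operator $S$ satisfies the *range condition* if $(H+\lambda S)(E)=E^*$ for some $\lambda>0$ with $\gamma+\lambda c>0$. Following [12], an $\eta$-monotone operator $S$ on a Hilbert space is *maximal $\eta$-monotone* if $I+\lambda S$ is surjective for all $\lambda>0$.

**Definition 2.3.** A multi-valued mapping $G$ from a metric space into $E^*$ is a *cusco* if it has nonempty convex values and the following property. Whenever $x_k\to x$ and $u_k\in G(x_k)$, the sequence $(u_k)$ is bounded and all its weak subsequential limits lie in $G(x)$.

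A cusco is locally bounded and has weakly compact values.

**Definition 2.4.** The pair $(E,\eta)$ is *admissible* if one of the following holds:

- (a) $\dim E<\infty$;
- (b) $\eta(x,y)=x-y$;
- (c) $\eta$ is smooth and $J$ is strongly monotone.

The mapping $J$ is strongly monotone in Hilbert spaces and in $L^p$ for $1<p\le2$; see [23].

The first lemma is a classical existence principle.

**Lemma 2.5.** *Let $F$ be a monotone cusco on $\mathbb B(x_0,r)$, and suppose that $\langle g,x-x_0\rangle>0$ whenever $\|x-x_0\|=r$ and $g\in F(x)$. Then $0\in F(x)$ for some $x$.*

*Proof.* The ball is convex and weakly compact. By the Debrunner–Flor theorem [7], it contains a point $x$ with $\langle g,y-x\rangle\ge0$ for all $(y,g)$ in the graph of $F$. Apply this at $x+t(y-x)$ and let $t\downarrow0$. For each $y$ in the ball we obtain $g\in F(x)$ with $\langle g,y-x\rangle\ge0$. The choice $y=x_0$ shows that $x$ is an interior point. Separation then gives $0\in F(x)$. □

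The next lemma adapts the local boundedness theorem for monotone operators [20] to sequences of operators.

**Lemma 2.6.** *Let $(E,\eta)$ be admissible and let the operators $S_k$ be $c$-$\eta$-monotone. Suppose that for each $y\in E$ there is a bounded sequence $v_k\in S_k(y)$. If $x_k\to x$ and $u_k\in S_k(x_k)$, then $(u_k)$ is bounded.*

*Proof.* The assumptions give
$$\inf_k\langle u_k,\eta(x_k,y)\rangle>-\infty,\qquad\forall y\in E.\tag{1}$$

In case (a), $\|Hx-Hy\|\ge(\gamma/\kappa)\|x-y\|$, so $H$ is a homeomorphism onto $E^*$ by invariance of domain. If $(u_k)$ is unbounded, then along a subsequence $\|u_k\|\to\infty$ and $u_k/\|u_k\|\to e\ne0$. By (1), $\langle e,\eta(x,y)\rangle\ge0$ for all $y$. Choose $y\neq x$ with $Hy=Hx+e$. Then $\gamma\|x-y\|^2\le-\langle e,\eta(x,y)\rangle\le0$, a contradiction.

In cases (b) and (c) the kernel is smooth. Put $L=2\|\Theta(x)^{-1}\|$, and choose $r>0$ such that $\|\partial_2\eta(x',y)+\Theta(x)\|\le1/L$ for $x',y\in\mathbb B(x,r)$. By the contraction principle,
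$$\eta\big(x',\mathbb B(y,\delta)\big)\supset\mathbb B\big(\eta(x',y),\delta/L\big)\tag{2}$$
whenever $x'\in\mathbb B(x,r)$ and $\mathbb B(y,\delta)\subset\mathbb B(x,r)$.

By Baire's theorem, the infimum in (1) is bounded below on some ball $\mathbb B(y_0,\delta)$ contained in $\mathbb B(x,\min\{r,r/(\kappa L)\})$. Since $\|\eta(x,y_0)\|\le r/L$, (2) gives $y_1$ with $\eta(x,y_1)=-\eta(x,y_0)$. Hence $\|\eta(x_k,y_0)+\eta(x_k,y_1)\|\le\delta/(2L)$ for large $k$. By (2) again, for large $k$ every $h$ with $\|h\|\le\delta/(2L)$ can be written as
$$h=\eta(x_k,y)+\eta(x_k,y_1),\qquad y\in\mathbb B(y_0,\delta).$$
Thus $\langle u_k,h\rangle$ is bounded below uniformly in these $k$ and $h$, and $(u_k)$ is bounded. □

**Proposition 2.7.** *Let $(E,\eta)$ be admissible and let $G:E\rightrightarrows E^*$ be a $\theta$-$\eta$-monotone cusco with $\theta>0$. Then $G(E)=E^*$.*

*Proof.* In case (b), apply Lemma 2.5 to $G-w$ on a large ball, for any $w\in E^*$.

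In case (a), fix $w\in E^*$, a Euclidean norm $|\cdot|$ on $E^*$, and $R>0$. By Kakutani's theorem, the variational inequality for the cusco $G\circ H^{-1}-w$ on the Euclidean ball of radius $R$ has a solution. That is, there are $x\in E$, $u\in G(x)$ and $\mu\ge0$ with $u=w-\mu Hx$, where $\mu=0$ unless $|Hx|=R$. Put $x_0=H^{-1}(0)$ and fix $u_0\in G(x_0)$. The $\eta$-monotonicity of $H$ gives
$$\theta\|x-x_0\|^2\le\langle w-u_0,\eta(x,x_0)\rangle\le\kappa\|w-u_0\|\,\|x-x_0\|.$$
So $x$ lies in a compact set independent of $R$. For large $R$ we obtain $\mu=0$ and $w\in G(x)$.

Consider case (c). If $w_k\in G(x_k)$ converges, then $(x_k)$ is a Cauchy sequence. Hence $G(E)$ is closed, and it suffices to show that it is open.

Let $w_0\in G(x_0)$. Choose $\mathbb B=\mathbb B(x_0,r)$ and $L$ so that, on $\mathbb B$, the mappings $G$, $\Theta$ and $\Theta^{-1}$ are bounded by $L$, the mapping $\Theta$ is $L$-Lipschitz, and $\|\eta(x,y)-\Theta(x)(x-y)\|\le L\|x-y\|^2$. For $\|w-w_0\|\le1$ put
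$$F(x)=\Theta(x)^*(G(x)-w).$$
This is a cusco on $\mathbb B$, bounded by some constant $K$. With $C=2L^2$, the choice of $L$ yields
$$\langle g-g',x-y\rangle\ge\big(\theta-C(\|g\|+\|g'\|)\big)\|x-y\|^2,\qquad g\in F(x),\ g'\in F(y).\tag{3}$$

The function $m(x)=\min\{\|g\|:g\in F(x)\}$ is lower semicontinuous, and $m(x_0)\le L\|w-w_0\|$. Let $w$ be so close to $w_0$ that $m(x_0)\le\min\{\theta r/8,\theta/(6C)\}$. Ekeland's principle [9] gives $x_1\in\mathbb B(x_0,r/2)$ with $m_1:=m(x_1)\le m(x_0)$ and
$$m(x)\ge m_1-\tfrac\theta4\|x-x_1\|,\qquad\forall x\in\mathbb B.\tag{4}$$

By (3) and the strong monotonicity of $J$, Lemma 2.5 applies to $F+\mu J(\cdot-x_1)$ on $\mathbb B(x_1,r/2)$ for some large $\mu\ge4CK$. We obtain $x$ and $g\in F(x)$ with $-g\in\mu J(x-x_1)$. Put $d=\|x-x_1\|$, so that $\|g\|=\mu d$ and $\langle g,x-x_1\rangle=-\|g\|d$.

Suppose that $d>0$. Applying (3) with an element of least norm in $F(x_1)$ gives
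$$m_1-\|g\|\ge\big(\theta-C(\|g\|+m_1)\big)d.$$
First, this implies $\|g\|\le m_1+2CKd\le m_1+\|g\|/2$, so $\|g\|\le2m_1$. The same inequality then gives $m_1-\|g\|\ge\theta d/2$, contrary to (4). Therefore $d=0$ and $g=0$, that is, $w\in G(x_1)$. □

## 3. Formulation, Joint Continuity and Existence of the Proximal Mapping

**Definition 3.1.** Let $M:E^n\rightrightarrows E^*$. A *section* of $M$ in the $i$th variable is an operator
$$x\mapsto M(y_1,\dots,y_{i-1},x,y_{i+1},\dots,y_n).$$
The *diagonal* of $M$ is $\widehat M(x)=M(x,\dots,x)$. We say that $M$ has *moduli* $c_1,\dots,c_n$ if, for each $i$, every section in the $i$th variable is $c_i$-$\eta$-monotone.

The mappings of [10] are defined on a product $\prod E_i$ and come with maps $f_i:E\to E_i$. We identify such a mapping with $(x_1,\dots,x_n)\mapsto M(f_1(x_1),\dots,f_n(x_n))$. A *symmetric $\eta$-monotone* mapping then has moduli $\alpha_1,-\beta_2,\alpha_3,-\beta_4,\dots$, where $n\ge3$, all $\alpha_i,\beta_j>0$ and $\sum\alpha_i>\sum\beta_j$. Given $C_n:E\to E^*$, it is *$C_n$-$\eta$-monotone* if $(C_n+\lambda\widehat M)(E)=E^*$ for all $\lambda>0$.

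**Theorem 3.2.** *Let $(E,\eta)$ be admissible, and let $H$ be continuous and $\gamma$-$\eta$-monotone with $\gamma>0$. Let $M:E^n\rightrightarrows E^*$ have nonempty values and moduli $c_1,\dots,c_n$. The following are equivalent:*

1. *every section satisfies the range condition;*
2. *every section is inextensible;*
3. *$M$ is a cusco on $E^n$.*

*If they hold, then $(C+\lambda\widehat M)(E)=E^*$ for every continuous $c$-$\eta$-monotone mapping $C:E\to E^*$ and every $\lambda>0$ with $c+\lambda\sum_ic_i>0$.*

*Proof.* We use the following observation twice. If $\lambda>0$ and $\gamma+\lambda c_i>0$, then
$$Hx+\lambda u=Hy+\lambda v\ \text{ and }\ \langle u-v,\eta(x,y)\rangle\ge c_i\|x-y\|^2\quad\Longrightarrow\quad(x,u)=(y,v).\tag{5}$$
Indeed, pairing the equation with $\eta(x,y)$ gives $0\ge(\gamma+\lambda c_i)\|x-y\|^2$.

*1 ⇒ 2.* Let $(x,u)$ lie in the graph of a $c_i$-$\eta$-monotone extension of a section $S$. Solve $Hy+\lambda v=Hx+\lambda u$ with $v\in S(y)$. By (5), $u\in S(x)$.

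*3 ⇒ 1.* Apply Proposition 2.7 to $H+\lambda S$ for small $\lambda>0$.

*2 ⇒ 3.* First, every section $S$ is a cusco. The required boundedness is Lemma 2.6 with $S_k=S$. The inequalities of Definition 2.2 between $(x,u)$ and a fixed point of the graph, in either order, are preserved by convex combinations in $u$. They are also preserved by limits $x_k\to x$, $u_k\rightharpoonup u$, since $\eta$ is continuous. Inextensibility therefore gives the remaining properties.

We now prove by induction on $i$ that $M$ is a cusco in its first $i$ variables when the others are fixed. The case $i=1$ has just been treated. Let $i>1$ and suppress the fixed variables. Suppose that
$$q_k\to q\ \text{ in }E^{i-1},\qquad x_k\to x,\qquad u_k\in M(q_k,x_k).$$
Put $S_k=M(q_k,\cdot)$ and $S=M(q,\cdot)$. By the induction hypothesis, for each $y$ every sequence $v_k\in S_k(y)$ is bounded and has its weak subsequential limits in $S(y)$. Lemma 2.6 shows that $(u_k)$ is bounded.

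Let $u$ be a weak subsequential limit of $(u_k)$, and define
$$S_0(y)=\{v\in S(y):\langle u-v,\eta(x,y)\rangle\ge c_i\|x-y\|^2\}.$$
For fixed $y$, pass to the limit along a further subsequence in $\langle u_k-v_k,\eta(x_k,y)\rangle\ge c_i\|x_k-y\|^2$. This shows that $S_0(y)\ne\emptyset$. Since $S$ is a cusco and $\eta$ is continuous, $S_0$ is a $c_i$-$\eta$-monotone cusco. By Proposition 2.7, for small $\lambda>0$ there are $y$ and $v\in S_0(y)$ with $Hy+\lambda v=Hx+\lambda u$. By (5), $u\in S(x)=M(q,x)$. The induction is complete.

Finally, $\widehat M$ is $(\sum_i c_i)$-$\eta$-monotone. As in [3, Proposition 4.2], one passes from $(x,\dots,x)$ to $(y,\dots,y)$ one variable at a time, chooses a value at each intermediate point, and adds the inequalities. Under condition 3, $C+\lambda\widehat M$ is thus a strongly $\eta$-monotone cusco, and Proposition 2.7 applies. □

**Corollary 3.3.** *Let $E$, $\eta$ and $H$ be as in Theorem 3.2. Let $M$ be symmetric $\eta$-monotone with nonempty values, and suppose that all its sections satisfy the range condition. Then $M$ is $C_n$-$\eta$-monotone for every continuous $\eta$-monotone mapping $C_n:E\to E^*$.*

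In particular, the proximal mapping $(C_n+\lambda\widehat M)^{-1}$ is defined on all of $E^*$, as the algorithms of [3, 10] require.

## 4. Construction of a Nonmaximal Sum

Let $X=\ell_2\times\ell_2$ with its Hilbert norm. We regard $p=(x,z)\in X$ also as the sequence of the vectors $p_j=(x_j,z_j)\in\mathbb R^2$, $j\ge1$. For $p$ in $X$ or in $\ell_2$, let
$$\tau_j(p)=\Big(\sum_{l\ge j}|p_l|^2\Big)^{1/2}.$$
Given $p=(x,z)$ and $p'=(x',z')$, we write $\Delta f=f(p)-f(p')$ and
$$\rho=\|p-p'\|,\qquad \omega_j=\max\{\tau_j(z),\tau_j(z')\}^{1/4}.$$

We shall build a rough mapping $W$ whose oscillations at scale $r$ occur only in coordinates $j$ with $\tau_j<r$. We then build a monotone mapping $N$ that is steep enough in those coordinates to absorb $W$. Both $A$ and $B$ contain $N$. In their sum, $N$ can be eliminated from one equation, and there $W$ is no longer absorbed.

**Lemma 4.1.** *There is a mapping $P:X\to\ell_2(\mathbb N_0\times\mathbb N)$ such that*
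$$\tfrac14\le\|P(p)\|\le\sqrt2,\qquad\|\Delta P\|\le4\rho,\qquad\langle P(p),P(p')\rangle\le2e^{-\rho^2/2},$$
*and $P(p)_{(i,l)}=0$ unless $\tau_{i+1}(p)<1$.*

*Proof.* Put $m_0(p)=1$ and $m_i(p)=\min\{|p_i|,1\}$ for $i\ge1$. For $i\ge0$ put
$$h_i(p)=(1-\tau_{i+1}(p))_+,\qquad u_i(p)=m_i(p)h_i(p).$$
The set $D(p)=\{i:h_i(p)>0\}$ is a half-line $\{i\ge i_0\}$, and
$$\sum_{i\in D(p)}m_i(p)^2\le1+\tau_{i_0+1}(p)^2\le2.$$
Hence $\|u(p)\|\le\sqrt2$.

Let $i_1\ge0$ be least with $\tau_{i_1+1}(p)\le\frac12$. Then $h_i(p)\ge\frac12$ for $i\ge i_1$. Also $\sum_{i\ge i_1}m_i(p)^2\ge\frac14$, because either $i_1=0$ or $\tau_{i_1}(p)>\frac12$. Thus $\|u(p)\|\ge\frac14$.

To estimate $\Delta u$, we may assume $D(p)\subset D(p')$. Then $\Delta u_i=0$ outside $D(p')$, and $\Delta u_i=h_i(p)\Delta m_i+m_i(p')\Delta h_i$ with $|\Delta h_i|\le\rho$. So $\|\Delta u\|\le(1+\sqrt2)\rho$.

By Schoenberg [22], there is $\Phi:X\to\ell_2$ with $\langle\Phi(p),\Phi(p')\rangle=e^{-\rho^2/2}$. Explicitly, its coordinates are $e^{-\|p\|^2/2}p^\alpha/\sqrt{\alpha!}$, where $\alpha$ runs over the finitely supported multi-indices in the real coordinates of $p$. It satisfies $\|\Phi(p)\|=1$ and $\|\Delta\Phi\|\le\rho$. The mapping $P=u\otimes\Phi$ has all the stated properties, since $1+2\sqrt2<4$. □

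We next add rescaled copies of $P$, in the manner of Assouad's snowflake embeddings [2]. Put $a=15/16$.

**Lemma 4.2.** *There are a continuous mapping $W:X\to\ell_2$ and constants $c_0,K_1,K_2>0$ such that, for all $p,p'\in X$ and $\nu\ge0$,*
$$\|\Delta W\|\ge c_0\min\{1,\rho\}^a,\tag{6}$$
$$\nu\|\Delta W\|\le K_1\|\Delta x+\nu\Delta W\|+\tfrac14\rho,\tag{7}$$
$$\sum_j\omega_j(\Delta W_j)^2\le K_2^2\rho^2.\tag{8}$$

*Proof.* For $k\ge0$, let $U_k$ be the linear isometry sending the basis vector with index $(i,l)$ to the basis vector of $\ell_2$ with index $2^k3^i5^l$. Define
$$P_k(p)=U_kP(2^kp),\qquad W=\sum_{k\ge0}2^{-ak}P_k.$$
The series converges uniformly, and different $k$ use disjoint sets of coordinates. Since $2^k3^i5^l\ge i+1$, the vector $P_k(p)$ is supported in the half-line
$$L_k(p)=\{j:\tau_j(p)<2^{-k}\}.$$
Moreover, $\|\Delta P_k\|\le\min\{3,\,4\cdot2^k\rho\}$.

Assume $\rho>0$. Let $k_0\ge0$ be least with $2^{k_0}\rho\ge1$, and put $\delta=2^{-k_0}$. Then $\min\{1,\rho/2\}\le\delta\le\min\{1,\rho\}$, and $\rho<2\delta$ if $k_0>0$. Consequently,
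$$\|\Delta W\|^2\le16\rho^2\sum_{k<k_0}4^{(1-a)k}+9\sum_{k\ge k_0}4^{-ak}\le K_0^2\delta^{2a}\tag{9}$$
with an absolute constant $K_0$.

Let $k=k_0+b$, where $b\ge2$ is an integer. The assertions are symmetric in $p$ and $p'$, so we may assume $L_k(p)\subset L_k(p')$. Put $\zeta=P_k(p)$. Since $2^k\rho\ge4$,
$$\langle\Delta W,\zeta\rangle\ge2^{-ak}\big(\tfrac1{16}-2e^{-8}\big)\ge\tfrac1{32}2^{-ak}.\tag{10}$$
As $\|\zeta\|\le\sqrt2$, the choice $b=2$ proves (6).

The restrictions of both $x$ and $x'$ to $L_k(p)$ have norm less than $2^{-k}$. Hence $|\langle\Delta x,\zeta\rangle|\le3\cdot2^{-k}$, and (10) gives
$$\tfrac1{32}\nu2^{-ak}\le\sqrt2\,\|\Delta x+\nu\Delta W\|+3\cdot2^{-k}.$$
Combining this with (9) and $\delta\le\rho$, we obtain
$$\nu\|\Delta W\|\le32\sqrt2\,K_02^{ab}\|\Delta x+\nu\Delta W\|+96K_02^{-(1-a)b}\rho.$$
A sufficiently large fixed $b$ proves (7).

On the support of $\Delta P_k$, one of $\tau_j(p),\tau_j(p')$ is less than $2^{-k}$. So $\omega_j\le(2^{-k}+\rho)^{1/4}$ there. Since $2-2a-\frac14=-\frac18$, it follows that
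$$\sum_j\omega_j(\Delta W_j)^2\le16\cdot2^{1/4}\rho^2\sum_{k<k_0}2^{-k/8}+9(2\rho)^{1/4}\sum_{k\ge k_0}4^{-ak}.$$
The last sum is a constant multiple of $\delta^{15/8}$, and $\delta^{15/8}\le\delta^{7/4}\le\rho^{7/4}$. This proves (8). □

We shall use the weighted Hardy inequality ([6]; see also [11, Chapter IX]). For finite sequences $w_j>0$ and $b_j\ge0$, written here in reversed order, it states that
$$\sum_jw_j\left(\frac{\sum_{l\ge j}w_lb_l}{\sum_{l\ge j}w_l}\right)^2\le4\sum_jw_jb_j^2.\tag{11}$$

**Lemma 4.3.** *Define $N(z)_j=z_j\tau_j(z)^{-1/4}$, with $N(z)_j=0$ if $\tau_j(z)=0$. Then $N:\ell_2\to\ell_2$ is continuous and*
$$\langle\Delta N,\Delta z\rangle\ge\frac12\sum_{j:\,\omega_j>0}\frac{(\Delta z_j)^2}{\omega_j}.\tag{12}$$

*Proof.* Each coordinate is continuous, because $|N(z)_j|\le\tau_j(z)^{3/4}$. Since $z_j^2=\tau_j(z)^2-\tau_{j+1}(z)^2$,
$$\sum_{j\ge i}N(z)_j^2\le\int_0^{\tau_i(z)^2}t^{-1/4}\,dt=\tfrac43\tau_i(z)^{3/2}.$$
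So $N$ takes values in $\ell_2$, and its tails are uniformly small along any convergent sequence. Hence $N$ is continuous.

We first prove (12) in $\mathbb R^m$. For $r>0$ put
$$T_j=r+\tau_j(z)^2,\qquad\lambda_j=T_j^{-1/8},\qquad N^r(z)_j=\lambda_jz_j.$$
Then
$$\langle DN^r(z)h,h\rangle=\sum_j\lambda_jh_j^2-\frac14\sum_j\frac{\lambda_jz_jh_j}{T_j}\sum_{l\ge j}z_lh_l.$$
Let $g_j=\lambda_j^{1/2}|h_j|$. Since $\lambda_j$ is nondecreasing in $j$, the double sum is at most
$$\sum_jg_j\,\frac{|z_j|}{T_j}\sum_{l\ge j}|z_l|g_l\le2\|g\|^2.$$
Here we used the Cauchy–Schwarz inequality and (11) with $w_j=z_j^2$ and $b_j=g_j/|z_j|$, over the indices with $z_j\ne0$. Thus $\langle DN^r(z)h,h\rangle\ge\frac12\sum_j\lambda_jh_j^2$.

Integrate this along the segment $[z',z]$, on which $\tau_j\le\omega_j^4$, and let $r\downarrow0$. This gives (12) for finitely supported vectors. Truncating $z$ and $z'$ does not increase $\omega_j$, so the general case follows by the continuity of $N$. □

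Fix $\varepsilon>0$ with $(2+K_1)K_2\varepsilon\le\frac14$. For $p=(x,z)$ define
$$V(p)=N(z)+\varepsilon W(p),\qquad A(p)=\big(V(p),V(p)\big),\qquad B(p)=\big(0,N(z)\big).$$
The mappings $A,B:X\to X$ are continuous, and $B$ is monotone.

**Proposition 4.4.** *For $s,t\ge0$ with $s+t\le1$, let $G_{s,t}=I+sA+tB$.*

1. *There is $\kappa\ge1$, independent of $s$ and $t$, such that $\|p-p'\|\le\kappa\|G_{s,t}(p)-G_{s,t}(p')\|$.*
2. *If $st=0$, then $G_{s,t}$ is surjective.*
3. *If $st>0$, then the range of $G_{s,t}$ is closed and contains no nondegenerate line segment.*

*Proof.* Note that $\Delta z_j=0$ when $\omega_j=0$. By Young's inequality, (8) and (12),
$$\varepsilon|\langle\Delta W,\Delta z\rangle|\le\frac12\sum_{\omega_j>0}\frac{(\Delta z_j)^2}{\omega_j}+\frac{\varepsilon^2}2\sum_j\omega_j(\Delta W_j)^2\le\langle\Delta N,\Delta z\rangle+K_2^2\varepsilon^2\rho^2.$$
Therefore
$$\langle\Delta V,\Delta z\rangle\ge-K_2^2\varepsilon^2\rho^2.\tag{13}$$

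*Assertion 1.* Write $\Delta G_{s,t}=(e_1,e_2)$ and $e=\|\Delta G_{s,t}\|$, so that
$$e_1=\Delta x+s\Delta V,\qquad e_2=\Delta z+s\Delta V+t\Delta N.$$
Pairing $e_2$ with $\Delta z$ and using (12) and (13), we get $\|\Delta z\|^2\le e\|\Delta z\|+K_2^2\varepsilon^2\rho^2$. Hence
$$\|\Delta z\|\le e+K_2\varepsilon\rho.\tag{14}$$

Put $\sigma=s/(s+t)$, with $\sigma=0$ if $s=t=0$, and put $\nu=\varepsilon\sigma t$. Since $s(1-\sigma)=\sigma t$, the terms containing $N$ cancel in $e_1-\sigma e_2$, and
$$\Delta x+\nu\Delta W=e_1-\sigma e_2+\sigma\Delta z.$$
By (14) and (7),
$$\|\Delta x+\nu\Delta W\|\le3e+K_2\varepsilon\rho,\qquad\nu\|\Delta W\|\le K_1(3e+K_2\varepsilon\rho)+\tfrac14\rho.\tag{15}$$
Adding the three estimates in (14) and (15) gives
$$\rho\le\|\Delta x\|+\|\Delta z\|\le(4+3K_1)e+(2+K_1)K_2\varepsilon\rho+\tfrac14\rho\le(4+3K_1)e+\tfrac12\rho.$$
So assertion 1 holds with $\kappa=8+6K_1$.

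*Assertion 2.* We use the Minty–Browder theorem [5, 17]: a continuous strongly monotone mapping of a Hilbert space into itself is surjective. It applies directly to $G_{0,t}$. The equation $G_{s,0}(x,z)=(\xi,w)$ is equivalent to
$$x=z+\xi-w,\qquad z+sV(z+\xi-w,z)=w.$$
For two points of the form $(z+\xi-w,z)$ we have $\rho^2=2\|\Delta z\|^2$. By (13), the left side of the last equation is strongly monotone in $z$, with modulus $1-2K_2^2\varepsilon^2>0$. The equation therefore has a solution.

*Assertion 3.* The range is closed by assertion 1 and continuity. Now $\nu>0$, so (6), (15) and assertion 1 give a constant $K_3=K_3(s,t)$ such that
$$\min\{1,\|p-p'\|\}\le K_3\|G_{s,t}(p)-G_{s,t}(p')\|^{16/15}.$$
Suppose that the range contained a nondegenerate segment, parametrized affinely. Its preimage would be a curve that is locally Hölder continuous with exponent $16/15>1$. Such a curve has derivative zero and is constant, a contradiction. □

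**Theorem 4.5.** *Let $E$ be an infinite-dimensional real Hilbert space. There are a kernel $\eta$ and continuous mappings $A,B:E\to E$ such that:*

1. *$\eta(x,y)=-\eta(y,x)$ and $\langle x-y,\eta(x,y)\rangle\ge\|x-y\|^2$ for all $x,y\in E$;*
2. *$T_1=I+A$ and $T_2=I+B$ are $1$-$\eta$-monotone and maximal $\eta$-monotone, and $T_2$ is also monotone in the usual sense;*
3. *for every $m\ge2$ and $\lambda>0$, the range of $I+\lambda(mI+A+B)$ is closed and nowhere dense.*

*In particular, $T_1+T_2$ is not maximal $\eta$-monotone.*

*Proof.* Write $E=X\oplus X_0$ orthogonally. Extend the mappings $A,B$ above to $E$ by composing them with the projection onto $X$. Then $G_{s,t}$ acts as the identity on the second summand. So assertions 1 and 2 of Proposition 4.4 remain true, and for $st>0$ the range is closed and nowhere dense.

For $p\ne p'$ in $E$, let $v(p,p')$ be the point of least norm in the triangle with vertices
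$$\Delta p,\qquad\Delta p+\Delta A,\qquad\Delta p+\Delta B.$$
The points of this triangle are the vectors $\Delta G_{s,t}$, so $\|v\|\ge\|p-p'\|/\kappa$. Define
$$\eta(p,p')=\frac{\|p-p'\|^2}{\|v(p,p')\|^2}\,v(p,p'),\qquad\eta(p,p)=0.$$
Then $\|\eta(p,p')\|\le\kappa\|p-p'\|$, which also gives continuity at the diagonal. The point of least norm is unique and barycentric coordinates range over a compact set, so $v$ depends continuously on the vertices. Thus $\eta$ is a kernel. Interchanging $p$ and $p'$ negates the triangle, so $\eta(p',p)=-\eta(p,p')$.

Each vertex $y$ satisfies $\langle y,v\rangle\ge\|v\|^2$, that is, $\langle y,\eta(p,p')\rangle\ge\|p-p'\|^2$. Hence $I$, $T_1$ and $T_2$ are $1$-$\eta$-monotone. With $s=\lambda/(1+\lambda)$, the mappings
$$I+\lambda T_1=(1+\lambda)G_{s,0},\qquad I+\lambda T_2=(1+\lambda)G_{0,s}$$
are surjective. With $s=\lambda/(1+\lambda m)\in(0,\frac12)$, we have $I+\lambda(mI+A+B)=(1+\lambda m)G_{s,s}$. This proves assertion 3. □

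## 5. Consequences for $C_n$-$\eta$-monotone mappings and remarks

**Theorem 5.1.** *Let $E$ be an infinite-dimensional real Hilbert space, let $\eta$ be the kernel of Theorem 4.5, and let $n\ge3$. There is a continuous symmetric $\eta$-monotone mapping $M:E^n\to E$, with $f_1=\dots=f_n=I$, such that:*

1. *every section of $M$ is maximal $\eta$-monotone;*
2. *$M$ is not $C_n$-$\eta$-monotone for any Lipschitz continuous $\eta$-monotone mapping $C_n:E\to E$.*

*Proof.* Put
$$M(x_1,\dots,x_n)=A(x_1)+B(x_3)+\sum_{i\text{ odd}}x_i.$$
Up to an additive constant, each section is $T_1$, $T_2$, $I$ or $0$. This proves assertion 1. It also shows that $M$ is symmetric $\eta$-monotone with $\alpha_i=1$ and $\beta_j=1/n$. The diagonal is $\widehat M=mI+A+B$, where $m=\lceil n/2\rceil\ge2$.

Suppose that $C_n$ is Lipschitz continuous and $\eta$-monotone, and that $C_n+\lambda\widehat M$ is surjective for some $\lambda>0$. The mappings
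$$Q_r=(1-r)C_n+rI+\lambda\widehat M,\qquad0\le r\le1,$$
are $\lambda m$-$\eta$-monotone. Their inverses are therefore $\kappa/(\lambda m)$-Lipschitz on their ranges. Since $Q_{r'}-Q_r=(r'-r)(I-C_n)$, the contraction principle carries surjectivity from $Q_r$ to $Q_{r'}$ whenever $|r-r'|$ is below a fixed positive number. After finitely many steps, $Q_1=I+\lambda\widehat M$ is surjective. This contradicts Theorem 4.5. □

The excluded mappings $C_n$ are precisely those allowed in the convergence theorem [10, Theorem 18], restated as [3, Theorem 4.12]. Combining Corollary 3.3 with Theorem 5.1 answers our question in Hilbert spaces.

**Corollary 5.2.** *Let $E$ be a real Hilbert space and $n\ge3$. The following are equivalent:*

1. *$E$ is finite-dimensional;*
2. *for every kernel $\eta$ for which $I$ is strongly $\eta$-monotone, every symmetric $\eta$-monotone mapping $M:E^n\rightrightarrows E$ with nonempty values, whose sections satisfy the range condition with $H=I$, is $C_n$-$\eta$-monotone with $C_n=I$.*

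**Remark 5.3.** Nonempty values are needed in Theorem 3.2. Let $E=\mathbb R$ and $\eta(x,y)=x-y$. Put $M(x,y)=\mathbb R$ if $x=y^3$, and $M(x,y)=\emptyset$ otherwise. Every section is the normal cone operator of a point and so is maximal monotone. The diagonal takes the value $\mathbb R$ at both $0$ and $1$, so it is not even monotone.

**Remark 5.4.** By Theorem 3.2, the kernel of Theorem 4.5 cannot be smooth. We have not determined the least regularity of $\eta$, between continuity and $C^{1,1}$, that ensures a positive answer in infinite dimension. In particular, we do not know whether a counterexample exists with $\eta$ Lipschitz continuous as a mapping on $E\times E$.

## References

[1] M. Alimohammady, M. Roohi, *Implicit variational-like inclusions involving general $(H,\eta)$-monotone operators*, J. Nonlinear Sci. Appl. **1** (2008) 145–154.

[2] P. Assouad, *Plongements lipschitziens dans $\mathbb R^n$*, Bull. Soc. Math. France **111** (1983) 429–448.

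[3] J. Balooee, M. Postolache, Y. Yao, *An algorithmic approach for a system of extended multi-valued variational-like inclusions in Banach spaces*, Filomat **37** (2023) 2935–2960.

[4] R.I. Boţ, *Failure of Rockafellar's sum conjecture via an explicit non-(FPV) operator*, arXiv:2609.13906 (2026).

[5] F.E. Browder, *Nonlinear elliptic boundary value problems*, Bull. Amer. Math. Soc. **69** (1963) 862–874.

[6] E.T. Copson, *Note on series of positive terms*, J. London Math. Soc. **3** (1928) 49–51.

[7] H. Debrunner, P. Flor, *Ein Erweiterungssatz für monotone Mengen*, Arch. Math. **15** (1964) 445–447.

[8] X.P. Ding, C.L. Luo, *Perturbed proximal point algorithms for general quasi-variational-like inclusions*, J. Comput. Appl. Math. **113** (2000) 153–165.

[9] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl. **47** (1974) 324–353.

[10] J. Guan, C. Hu, *A system of generalized variational inclusions involving a new monotone mapping in Banach spaces*, Abstr. Appl. Anal. (2013), Article ID 654537.

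[11] G.H. Hardy, J.E. Littlewood, G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, 1952.

[12] N.J. Huang, Y.P. Fang, *A new class of general variational inclusions involving maximal $\eta$-monotone mappings*, Publ. Math. Debrecen **62** (2003) 83–98.

[13] D. Ives, D. Preiss, *Solution to a problem of Nirenberg concerning expansive maps*, Proc. Amer. Math. Soc. **149** (2021) 301–310.

[14] R.L. Kruse, J.J. Deely, *Joint continuity of monotonic functions*, Amer. Math. Monthly **76** (1969) 74–76.

[15] J. Lou, X.-F. He, Z. He, *Iterative methods for solving a system of variational inclusions involving $H$-$\eta$-monotone operators in Banach spaces*, Comput. Math. Appl. **55** (2008) 1832–1841.

[16] X.P. Luo, N.J. Huang, *A new class of variational inclusions with $B$-monotone operators in Banach spaces*, J. Comput. Appl. Math. **233** (2010) 1888–1896.

[17] G.J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. **29** (1962) 341–346.

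[18] J.-M. Morel, H. Steinlein, *On a problem of Nirenberg concerning expanding maps*, J. Funct. Anal. **59** (1984) 145–150.

[19] S.Z. Nazemi, *A new class of monotone mappings and a new class of variational inclusions in Banach spaces*, J. Optim. Theory Appl. **155** (2012) 785–795.

[20] R.T. Rockafellar, *Local boundedness of nonlinear, monotone operators*, Michigan Math. J. **16** (1969) 397–407.

[21] R.T. Rockafellar, *On the maximality of sums of nonlinear monotone operators*, Trans. Amer. Math. Soc. **149** (1970) 75–88.

[22] I.J. Schoenberg, *Metric spaces and positive definite functions*, Trans. Amer. Math. Soc. **44** (1938) 522–536.

[23] H.K. Xu, *Inequalities in Banach spaces with applications*, Nonlinear Anal. **16** (1991) 1127–1138.

[24] W. Yang, *Nonmaximal sums of maximally monotone operators under Rockafellar's constraint qualification*, arXiv:2609.10487 (2026).
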